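\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}

\newenvironment{proof}{\noindent {\bf Proof:}}{\hfill $\Box$\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Xf}{\boldsymbol X}
\newcommand{\yb}{\boldsymbol y}
\newcommand{\zb}{\boldsymbol z}
\newcommand{\ms}{\mu^\star}
\newcommand{\var}{\mathrm{var}}

\title{\bf Exact logarithmic convergence rate of the bounded-density moment hierarchy for invariant measures of exponentially mixing interval maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how fast the moment hierarchy of Korda, Henrion and Mezi\'c converges when it targets an absolutely continuous invariant measure through a constraint $\mu\le\gamma\nu$. Consider a polynomial map of an interval with an exponentially mixing absolutely continuous invariant measure $\ms$ of Lyapunov exponent $\chi>0$; every topologically exact Collet--Eckmann map has one. Suppose that $\ms$ satisfies the constraint with slack factor $\kappa>1$ and that $\nu$ has an $L^p$ density with respect to $\ms$ for some $p>1$. We prove that the relaxation of order $k$ bounds the average of a polynomial $f$ with error $(c(\kappa)\sigma(f)\sqrt\chi+o(1))/\sqrt{\log k}$, where $\sigma^2(f)$ is the variance in the central limit theorem and $c(\kappa)>0$ is explicit. Unless $\sigma(f)=0$, accuracy $\epsilon$ therefore costs order $\exp(\Theta(\epsilon^{-2}))$. The lower bound needs only slack, mixing, $\chi>0$ and the central limit theorem for $f$. It is realized by genuine measures, so no tighter relaxation of positivity or domination can improve it. As by-products, we show that the rescaled feasible sets converge to an ellipsoid and we quantify the benefit of supplying exact moments as data.
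\end{abstract}

\section{Introduction}
We study the speed of convergence of the semidefinite programming (SDP) hierarchy for invariant measures introduced in~\cite{KHM}. Its relaxation of order $k$ imposes invariance against polynomials of degree at most $k$. A chaotic map has many invariant measures, and \cite[Section~5.3]{KHM} singles out the absolutely continuous ones by requiring $\mu\le\gamma\nu$ for a reference measure $\nu$. When this leaves a single invariant measure $\ms$, the hierarchy gives converging bounds on its moments from the equations alone. The convergence result \cite[Theorem~2]{KHM} is proved by compactness and comes with no rate.

We find the rate, with its constant, for polynomial interval maps whose absolutely continuous measure $\ms$ is exponentially mixing and has Lyapunov exponent $\chi>0$. Let $\kappa$ be the largest number with $\kappa\ms\le\gamma\nu$. If $\kappa>1$ and $d\nu/d\ms\in L^p(\ms)$ for some $p>1$, then the error of the upper bound on $\int f\,d\ms$ satisfies
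\begin{equation}\label{eq:main}
\lim_{k\to\infty}\sqrt{\log k}\;e_k(f)=c(\kappa)\,\sigma(f)\sqrt{\chi}.
\end{equation}
Here $\sigma^2(f)$ is the asymptotic variance of $f$, and $c(\kappa)$ is the mean of the upper $1/\kappa$ tail of a standard Gaussian variable. In other words, the error is $c(\kappa)$ times the standard deviation of a time average along a trajectory of length $(\log k)/\chi$. For the logistic map $2x^2-1$, with $\nu=\ms$, $\gamma=2$ and $f=x$, it is asymptotic to $1/\sqrt{\pi\log_2k}$.

The main work is the lower bound. By duality, it says that $f$ cannot be well approximated by coboundaries $u\circ T-u$ with $\deg u\le k$. No bound on the size of $u$ is available, and we use only that $u$ has at most $k$ intervals of monotonicity. We show that a function of this complexity becomes independent of the state after about $(\log k)/\chi$ steps. An exchangeability argument for block sums then gives the sharp constant.

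As a secondary contribution, we show that the lower bound persists under other constraints on the size of the density, including $L^p$ bounds with respect to the Lebesgue measure that hold with slack. In the setting of~(\ref{eq:main}) we also describe the limiting shape of the feasible set and the effect of the least-squares objective of~\cite{KHM}.

The hierarchy goes back to~\cite{henrion} in dimension one. Density bounds are also used in~\cite{MFH}, where convergence is proved without a rate. That work maximizes the mass of the measure, which removes the slack, and our formula does not cover that variant. Upper bounds on the error of moment hierarchies for other dynamical problems are given in~\cite{KHJ,STL}. For static polynomial optimization under the Archimedean condition the error decays polynomially, and the optimal worst-case rate $(\log k)^4/k^2$ was recently announced in~\cite{optimal}. By~(\ref{eq:main}), no polynomial rate carries over to the present problem, even in one variable. We know of no earlier rate, upper or lower, for the hierarchy with a domination constraint.

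Several ingredients are classical. Time averaging as a source of auxiliary functions is standard, see, e.g.,~\cite{TGD}. Approximation by coboundaries is related to the speed of the ergodic theorem in~\cite{AR}, where the norm of $u$ is controlled instead of its degree. Lemma~\ref{lem:mix} below is a variant of the weak Bernoulli property of Ledrappier~\cite{ledrappier}, which we prove directly by a variation estimate in the style of~\cite{LY}.

Section~\ref{sec:prob} sets up the problem and Section~\ref{sec:res} contains two lemmas on the dynamics. Sections~\ref{sec:lower} and~\ref{sec:upper} prove the lower and upper bounds. Section~\ref{sec:appl} gives applications and Section~\ref{sec:ex} treats the logistic map.

\section{Problem statement}\label{sec:prob}
Let $\Xf=[-1,1]$ and let $T$ be a polynomial of degree at least two with $T(\Xf)\subset\Xf$. Let $\ms$ be an invariant probability measure. We write $\Eb$ and $\|\cdot\|_s$ for the expectation and the $L^s$ norm with respect to $\ms$, and $S_n\varphi=\sum_{j<n}\varphi\circ T^j$. The Perron--Frobenius operator $P$ is defined by $\Eb[(P\varphi)\psi]=\Eb[\varphi\cdot\psi\circ T]$. It is a contraction of every $L^s$. The letter $C$ denotes constants that may change from line to line.

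\begin{assumption}[Chaos]\label{as:chaos}
The measure $\ms=\rho\,dx$ is absolutely continuous and mixing, and $\chi:=\Eb\log|T'|>0$.
\end{assumption}

The upper bound needs a rate of mixing as well.

\begin{assumption}[Exponential mixing]\label{as:exp}
There are $C$ and $\theta<1$ such that $\|P^n\varphi-\Eb\varphi\|_1\le C\theta^n\,\mathrm{Lip}(\varphi)$ for all Lipschitz $\varphi$ and all $n\ge1$.
\end{assumption}

By \cite[Corollary~A]{RL}, if $T$ is topologically exact and satisfies the Collet--Eckmann condition, then it has an absolutely continuous invariant measure satisfying Assumption~\ref{as:exp}, and the Lyapunov exponents of all its invariant measures are positive. Both assumptions then hold. See~\cite{KN,young} for the earlier unimodal results.

Under Assumption~\ref{as:exp}, let $\varphi$ be Lipschitz with $\Eb\varphi=0$. By interpolation, $v=\sum_{n\ge1}P^n\varphi$ converges in every $L^s$, $s<\infty$, and $\varphi=g+v\circ T-v$ with $Pg=0$. This is Gordin's decomposition~\cite{gordin}. The martingale central limit theorem and Burkholder's inequality give
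\begin{equation}\label{eq:clt}
S_n\varphi/\sqrt n\to\mathcal N(0,\sigma^2(\varphi))\ \text{ in law},\qquad \|S_n\varphi\|_s\le C_{s,\varphi}\sqrt n\quad(s<\infty),
\end{equation}
where $\sigma^2(\varphi)=\Eb\varphi^2+2\sum_{n\ge1}\Eb[\varphi\cdot\varphi\circ T^n]$. For general $\varphi$ we set $\sigma(\varphi)=\sigma(\varphi-\Eb\varphi)$.

\subsection{Moment hierarchy}
Fix $\gamma>0$ and a finite measure $\nu$ on $\Xf$ with moment sequence $\zb$. Put $d_k=k\deg T$. For $\yb\in\Rb^{d_k+1}$, let $\ell_{\yb}$ be the linear functional with $\ell_{\yb}(x^j)=\yb_j$. The condition $M_d(g\,\yb)\succeq0$ means that $\ell_{\yb}(gp^2)\ge0$ whenever $\deg(gp^2)\le d$. The feasible set $Y_k$ of the relaxation of order $k$ in~\cite{KHM} is defined by $\yb_0=1$ and
\begin{align}
&\ell_{\yb}(u\circ T-u)=0\quad\forall\,u\in\Rb[x]_k,\label{eq:inv}\\
&M_{d_k}(\yb)\succeq0,\quad M_{d_k}((1-x^2)\,\yb)\succeq0,\quad M_{d_k}(\gamma\zb-\yb)\succeq0.\label{eq:lmi}
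\end{align}
It is convex and compact. The last inequality relaxes $\mu\le\gamma\nu$, and we impose it at the highest available degree.

\begin{assumption}[Slack]\label{as:slack}
The largest number $\kappa$ such that $\kappa\ms\le\gamma\nu$ satisfies $\kappa>1$.
\end{assumption}

This is the situation whenever $\gamma$ strictly overestimates the essential supremum of $d\ms/d\nu$. For a polynomial $f$ and $k\ge\deg f$ we study
\[
e_k(f)=\max_{\yb\in Y_k}\ell_{\yb}(f)-\Eb f\ \ge0 .
\]
If $\nu\ll\ms$, then by ergodicity $\ms$ is the only invariant probability measure with $\mu\le\gamma\nu$. In that case $e_k(f)$ is the gap between the SDP and the infinite-dimensional problem.

\subsection{The tail average}
For an integrable random variable $r$ on any probability space, put
\begin{equation}\label{eq:N}
N(r)=\max\{\Eb[Hr]:0\le H\le\kappa,\ \Eb H=1\}=\min_{t\in\Rb}\big(t+\kappa\,\Eb(r-t)_+\big).
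\end{equation}
This is the conditional value-at-risk, see~\cite{RU}. It is sublinear and depends only on the law of $r$. The maximum is attained by a function of $r$. For a standard Gaussian variable $\xi$ we define
\[
c(\kappa)=N(\xi)=\frac{\kappa}{\sqrt{2\pi}}\,e^{-\tau^2/2},\qquad\text{where }\ \mathrm{Prob}(\xi>\tau)=1/\kappa .
\]
In particular $c(2)=\sqrt{2/\pi}$. Choosing $H=1+a(\mathrm{sign}\,r-\Eb\,\mathrm{sign}\,r)$ with $a=\min(1,\kappa-1)/2$ shows that
\begin{equation}\label{eq:NL1}
N(r)\ge a\|r\|_1\qquad\text{if }\Eb r=0 .
\end{equation}

\section{Resolution of the dynamics}\label{sec:res}
In this section we show that $n$ steps of the dynamics correspond to the spatial scale $e^{-\chi n}$. The first lemma says that, at most points, $n$ steps do not see finer scales. Define
\[
G_n(\lambda)=\{x\in\Xf:\ |T^jx-T^jx'|\le e^{\lambda n}|x-x'|\ \text{ for all }x'\in\Xf,\ 0\le j\le n\}.
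\]

\begin{lemma}\label{lem:lip}
Let Assumption~\ref{as:chaos} hold and let $\lambda>\chi$. Then $\ms(\Xf\setminus G_n(\lambda))\to0$. If Assumption~\ref{as:exp} also holds, the convergence is faster than any power of $1/n$.
\end{lemma}
\begin{proof}
By monotone convergence there are $\epsilon>0$ and $\lambda_1$ such that the Lipschitz function $\psi=\log(|T'|+\epsilon)$ satisfies $0<\Eb\psi<\lambda_1<\lambda$. With $\delta=\epsilon/\max_{\Xf}|T''|$ we have $|Tx-Tx'|\le e^{\psi(x)}|x-x'|$ whenever $|x-x'|\le\delta$.

Suppose that $S_j\psi(x)\le\lambda_1n$ for all $j\le n$. If $|x-x'|\le\delta e^{-\lambda_1n}$, induction on $j$ gives $|T^jx-T^jx'|\le e^{S_j\psi(x)}|x-x'|\le\delta$ for $j\le n$. Otherwise $|T^jx-T^jx'|\le2\le(2/\delta)e^{\lambda_1n}|x-x'|$. Hence $x\in G_n(\lambda)$ once $n$ is large.

The remaining points satisfy $\max_{j\le n}|S_j(\psi-\Eb\psi)|>(\lambda_1-\Eb\psi)n$. Their measure tends to zero by Birkhoff's theorem. Under Assumption~\ref{as:exp} it is $O(n^{1-s/2})$ for every $s$, by~(\ref{eq:clt}) and Markov's inequality.
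\end{proof}

The second lemma says that all coarser scales are forgotten after $n$ steps. Let $\var\,\varphi$ denote total variation, and let $B_n(\lambda)$ be the set of functions on $\Xf$ with $|\varphi|\le1$ and $\var\,\varphi\le e^{\lambda n}$.

\begin{lemma}\label{lem:mix}
Let Assumption~\ref{as:chaos} hold and let $0<\lambda<\chi$. Then
\[
\lim_{n\to\infty}\ \sup_{\varphi\in B_n(\lambda)}\|P^n\varphi-\Eb\varphi\|_1=0 .
\]
\end{lemma}
\begin{proof}
We first prove that $\bigcup_{n\ge1}P^nB_n(\lambda)$ is relatively compact in $L^1(\ms)$. By mollification it suffices to consider $\varphi\in B_n(\lambda)$ of class $C^1$. Write $x_i=T^ix$ and $J_i=(T^{n-i})'(x_i)$, and set
\[
Z_n(x)=\frac{e^{\lambda n}}{|J_0|}+\sum_{i=0}^{n-1}\frac1{|T'(x_i)J_i|}.
\]
Let $(x_{-l})_{l\ge1}$ be a stationary backward orbit in the natural extension, and let $a_l=\log|T'(x_{-l})|$. Then $Z_n$ has the same law as
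\[
e^{\lambda n-(a_1+\dots+a_n)}+\sum_{l=1}^ne^{-a_l-(a_1+\dots+a_l)} .
\]
Almost surely $(a_1+\dots+a_l)/l\to\chi$ and $a_l/l\to0$, so this expression is bounded in $n$. Hence the sequence $(Z_n)$ is tight.

Where $J_0\ne0$, the derivative of $\log|T'(x_i)|$ with respect to $x$ is $T''(x_i)J_0/(T'(x_i)J_i)$. The absolute values of these derivatives sum to at most $CZ_n|J_0|$. Each term of $Z_n$ is a constant times a product of the $|T'(x_i)|^{-1}$ with exponents at most two. Therefore, with $C$ independent of $n$,
\begin{equation}\label{eq:dist}
|J_0'|\le CZ_nJ_0^2,\qquad |Z_n'|\le CZ_n^2|J_0| .
\end{equation}

Given $\epsilon>0$, choose $K$ with $\ms(Z_n>K)\le\epsilon$ for all $n$, and $\rho_1\in C^1(\Xf)$ with $\int|\rho-\rho_1|\,dx\le\epsilon$. Let $\zeta$ be a smooth cutoff with values in $[0,1]$, equal to $1$ on $[0,K]$ and to $0$ on $[2K,\infty]$. The function $g=\varphi\rho_1\zeta(Z_n)$ vanishes near the zeros of $J_0$ and satisfies $\int|\varphi\rho-g|\,dx\le2\epsilon$. On its support, $Z_n\le2K$ and $1/|J_0|\le2Ke^{-\lambda n}$. By~(\ref{eq:dist}),
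\[
|g/J_0|\le C_\epsilon,\qquad |(g/J_0)'|\le C_\epsilon\big(1+e^{-\lambda n}|\varphi'|\big),
\]
with $C_\epsilon$ independent of $n$ and $\varphi$. Let $L$ be the transfer operator of $T$ with respect to the Lebesgue measure. For $\psi\in C^1(\Rb)$, integration by parts gives
\[
\Big|\int_{\Xf}(L^ng)\,\psi'\,dx\Big|=\Big|\int_{\Xf}\frac g{J_0}\,(\psi\circ T^n)'\,dx\Big|\le5C_\epsilon\sup|\psi| .
\]
The functions $L^ng$ thus have uniformly bounded variation and are supported in $\Xf$. By Helly's theorem they form a relatively compact subset of $L^1(dx)$. The function $\rho P^n\varphi=L^n(\varphi\rho)$ lies within $2\epsilon$ of this set. Since $\epsilon$ is arbitrary, the compactness claim follows.

For a fixed $\varphi$ of bounded variation, the sequence $P^n\varphi$ is therefore relatively compact. It converges weakly to $\Eb\varphi$ by mixing, and hence in norm. As $P$ is a contraction, $\|P^n\varphi-\Eb\varphi\|_1\to0$ for all $\varphi\in L^1$, uniformly on compact sets.

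Finally, take $\lambda'\in(\lambda,\chi)$ and $n'=\lceil\lambda n/\lambda'\rceil$. Then $B_n(\lambda)\subset B_{n'}(\lambda')$, so the sets $P^{n'}B_n(\lambda)$ lie in one compact set. Applying $P^{n-n'}$, where $n-n'\to\infty$, finishes the proof.
\end{proof}

\section{Lower bound}\label{sec:lower}
In this section we prove that there are measures which satisfy the invariance equations of order $k$, are dominated by $\kappa\ms$, and have biased averages. No rate of mixing is used.

\begin{theorem}\label{thm:lower}
Let Assumption~\ref{as:chaos} hold and let $\kappa>1$. Let $f$ be a polynomial such that $S_n(f-\Eb f)/\sqrt n\to\mathcal N(0,\sigma^2)$ in law. Then there are probability measures $\mu_k\le\kappa\ms$ such that $\int(u\circ T-u)\,d\mu_k=0$ for all $u\in\Rb[x]_k$ and
\[
\liminf_{k\to\infty}\sqrt{\log k}\,\Big(\int f\,d\mu_k-\Eb f\Big)\ge c(\kappa)\,\sigma\sqrt\chi .
\]
In particular, under Assumption~\ref{as:slack}, $\liminf_k\sqrt{\log k}\;e_k(f)\ge c(\kappa)\sigma\sqrt\chi$.
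\end{theorem}
\begin{proof}
The last statement follows from the first, since the moments of $\mu_k$ belong to $Y_k$. We may assume that $\Eb f=0$ and $\sigma>0$.

\emph{Step 1: duality and blocks.} The densities $H$ in~(\ref{eq:N}) form a convex weak-star compact set. By the minimax theorem, the largest value of $\int f\,d\mu_k$ over the measures in the statement is
\[
\inf_{u\in\Rb[x]_k}N(f+u\circ T-u).
\]
So let $u=u_k\in\Rb[x]_k$ be an arbitrary sequence and put $r=f+u\circ T-u$. Subtracting a constant, we may assume that $0$ is a median of $u$ under $\ms$.

Fix $\lambda\in(0,\chi)$ and an integer $q\ge1$. Let $b=\lceil(\log k)/(\lambda q)\rceil$, so that $k\le e^{\lambda qb}$. Define
\[
W_i=\frac{(S_bf)\circ T^{ib}}{\sqrt b},\qquad U_i=\frac{u\circ T^{ib}}{\sqrt b},\qquad R=\frac{S_br}{\sqrt b}=W_0+U_1-U_0 .
\]
Sublinearity and invariance give $N(R)\le\sqrt b\,N(r)$. We will show that
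\begin{equation}\label{eq:goal}
\liminf_{k\to\infty}N(R)\ge\frac{c(\kappa)\sigma}{\sqrt{q+1}} .
\end{equation}
This gives $\liminf\sqrt{\log k}\,N(r)\ge c(\kappa)\sigma\sqrt{\lambda q/(q+1)}$, and the theorem follows as $q\to\infty$ and $\lambda\to\chi$.

To prove~(\ref{eq:goal}), pass to a subsequence along which $N(R)$ converges to its lower limit, which we may assume finite. Then $\|R\|_1$ is bounded, by~(\ref{eq:NL1}).

\emph{Step 2: asymptotic independence.} Let $\psi_0,\dots,\psi_{q-1}$ be Lipschitz functions on $\Rb$, and let $\psi$ have bounded variation on $\Rb$. Suppose that all are bounded by $1$. We claim that $\|P^n\varphi-\Eb\varphi\|_1\to0$ in each of the two cases
\[
\text{(a)}\ \ n=b,\ \ \varphi=\psi_0(W_0);\qquad\quad\text{(b)}\ \ n=qb,\ \ \varphi=\psi(U_0)\prod_{i<q}\psi_i(W_i).
\]

Fix $\eta\in(0,1)$ and let $n'=n-\lceil\eta b\rceil\le(1-\eta/q)n$. Delete the terms $f\circ T^j$ with $j\ge n'$ from the last $W_i$ occurring in $\varphi$. The deleted part converges in law to $\mathcal N(0,\eta\sigma^2)$, so $\varphi$ changes by at most $C\sqrt\eta+o(1)$ in $L^1$.

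Choose $\lambda'>\chi$ with $\lambda'(1-\eta/q)<\chi$. On $G_{n'}(\lambda')$, the modified product of the $\psi_i(W_i)$ is Lipschitz with constant $C\sqrt b\,e^{\lambda'n'}$. Replace it by an extension from this set to $\Xf$ with the same Lipschitz constant and values in $[-1,1]$. By Lemma~\ref{lem:lip}, this changes $\varphi$ by $o(1)$ in $L^1$.

In case (b), the polynomial $u$ has at most $k$ intervals of monotonicity. Hence $\var\,\psi(U_0)\le k\,\var\,\psi\le Ce^{\lambda n}$, whatever the size of $u$. In both cases the modified function therefore lies in $B_n(\lambda'')$ for large $k$, with a fixed $\lambda''<\chi$. Lemma~\ref{lem:mix} gives $\limsup\|P^n\varphi-\Eb\varphi\|_1\le C\sqrt\eta$, which proves the claim. Equivalently,
\begin{equation}\label{eq:indep}
\sup_{|\Xi|\le1}\big|\Eb[\varphi\cdot\Xi\circ T^n]-\Eb\varphi\,\Eb\,\Xi\big|\to0 .
\end{equation}

\emph{Step 3: tightness.} Apply case (b) of~(\ref{eq:indep}) to the indicator functions $\varphi$ of $\{U_0>K\}$ and $\Xi$ of $\{U_0\le0\}$. Since $\Eb\,\Xi\ge1/2$,
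\[
\tfrac12\,\ms(U_0>K)\le\ms(U_0-U_q>K)+o(1).
\]
The lower tail is treated in the same way. The variable $U_q-U_0=\sum_{i<q}(R\circ T^{ib}-W_i)$ is tight, so $U_0$ is tight.

Along a further subsequence, $(W_i,U_i)_{i\ge0}$ thus converges in law to a stationary sequence $(\bar W_i,\bar U_i)_{i\ge0}$ with $\bar W_i\sim\mathcal N(0,\sigma^2)$. By~(\ref{eq:indep}):
\begin{enumerate}
\item[(a)] $\bar W_0$ is independent of $(\bar W_i,\bar U_i)_{i\ge1}$, so that the $\bar W_i$ are i.i.d.;
\item[(b)] $\bar W_q$ is independent of $(\bar W_0,\dots,\bar W_{q-1},\bar U_0)$.
\end{enumerate}
By Fatou's lemma, $\bar R=\bar W_0+\bar U_1-\bar U_0$ is integrable. Let $t_k$ attain the minimum in~(\ref{eq:N}) for $R$. Since $\Eb R=0$, we have $N(R)\ge\max(t_k,(1-\kappa)t_k)$, so $t_k$ is bounded. Taking a convergent subsequence of $(t_k)$ and using Fatou's lemma again, we obtain $N(\bar R)\le\lim N(R)$.

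\emph{Step 4: exchangeability.} Let $h(t)=\kappa$ for $t>\tau\sigma\sqrt{q+1}$ and $h(t)=0$ otherwise. Put $H=h(\bar W_0+\dots+\bar W_q)$. Then $\Eb H=1$, and by symmetry
\[
\Eb[H\bar W_0]=\frac{\Eb[H(\bar W_0+\dots+\bar W_q)]}{q+1}=\frac{c(\kappa)\sigma}{\sqrt{q+1}} .
\]
By (a), (b) and stationarity, each of $\bar W_0$ and $\bar W_{q+1}$ is independent of $(\bar W_1,\dots,\bar W_q,\bar U_1)$. They also have the same law. Hence, for bounded measurable $\psi$,
\[
\Eb[H\psi(\bar U_0)]=\Eb[h(\bar W_1+\dots+\bar W_q+\bar W_{q+1})\,\psi(\bar U_1)]=\Eb[H\psi(\bar U_1)].
\]
Take $\psi(t)=\max(-K,\min(t,K))$ and let $K\to\infty$. The difference $\psi(\bar U_1)-\psi(\bar U_0)$ is dominated by the integrable variable $|\bar U_1-\bar U_0|$, so $\Eb[H(\bar U_1-\bar U_0)]=0$. Thus $N(\bar R)\ge\Eb[H\bar R]=c(\kappa)\sigma/\sqrt{q+1}$, which proves~(\ref{eq:goal}).
\end{proof}

\section{Matching upper bound}\label{sec:upper}
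In this section we show that the SDP does no worse than Theorem~\ref{thm:lower} predicts. Throughout, Assumptions~\ref{as:chaos}--\ref{as:slack} hold and
\begin{equation}\label{eq:w}
\nu=w\ms\quad\text{with }w\in L^p(\ms)\text{ for some }1<p<\infty .
\end{equation}
Then $\kappa=\gamma\operatorname{ess\,inf}w$.

\subsection{From moments to orbit segments}
Let $\yb\in Y_k$ and $d=2\lfloor d_k/2\rfloor\ge2k$. By the Markov--Luk\'acs theorem, the first two inequalities in~(\ref{eq:lmi}) make $\ell_{\yb}$ nonnegative on the polynomials of degree at most $d$ that are nonnegative on $\Xf$. So there is a probability measure $\mu$ on $\Xf$ with moments $\yb_0,\dots,\yb_d$. It satisfies
\[
\int(u\circ T-u)\,d\mu=0,\qquad\int u^2\,d\mu\le\gamma\int u^2\,d\nu\qquad\forall\,u\in\Rb[x]_{k-1}.
\]
By Jackson's theorem, a continuous function with modulus of continuity $\omega$ is uniformly within $C\omega(1/k)$ of $\Rb[x]_{k-1}$. Let $F$ be $\Lambda$-Lipschitz. Approximating $F$ in the first relation and $\sqrt F$ in the second gives
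\begin{align}
\Big|\int(F\circ T-F)\,d\mu\Big|&\le C\Lambda/k,\label{eq:J1}\\
\int F\,d\mu&\le\gamma\int F\,d\nu+C\big(\sqrt{M\Lambda/k}+\Lambda/k\big)\qquad\text{if }0\le F\le M.\label{eq:J2}
\end{align}

Fix $\lambda>\chi$ and let $m=\lfloor(\log k)/\lambda\rfloor$. Call a function $F$, depending on $k$, \emph{tame} if $F(x)=\Psi(x,Tx,\dots,T^{m+l}x)$, where $l$ is fixed and both the supremum norm and the Lipschitz constant of $\Psi$ are bounded by a fixed power of $m$.

\begin{lemma}\label{lem:tame}
If $F$ is tame, then $\int F\circ T\,d\mu=\int F\,d\mu+o(1)$. If moreover $F\ge0$, then $\int F\,d\mu\le\gamma\int F\,d\nu+o(1)$. Both estimates are uniform in $\yb\in Y_k$.
\end{lemma}
\begin{proof}
Take $\lambda'\in(\chi,\lambda)$ and $G=G_{m+l}(\lambda')$. For $x\in G$ and all $x'\in\Xf$ we have $|F(x)-F(x')|\le\Lambda|x-x'|$, where $\Lambda=m^Ce^{\lambda'(m+l)}$. Note that $\Lambda/k$ decays exponentially in $m$. The envelopes
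\[
F^+(x)=\max_{x'\in\Xf}\big(F(x')-\Lambda|x-x'|\big),\qquad F^-(x)=\min_{x'\in\Xf}\big(F(x')+\Lambda|x-x'|\big)
\]
are $\Lambda$-Lipschitz, coincide with $F$ on $G$, and satisfy $\min F\le F^-\le F\le F^+\le\max F$.

By Lemma~\ref{lem:lip},~(\ref{eq:w}) and H\"older's inequality, $\nu(\Xf\setminus G)$ decays faster than any power of $1/m$. Hence $\int(F^+-F^-)\,d\nu=o(1)$, and~(\ref{eq:J2}) gives $\int(F^+-F^-)\,d\mu=o(1)$. The first assertion now follows from~(\ref{eq:J1}) applied to $F^\pm$, since $F^-\circ T\le F\circ T\le F^+\circ T$. The second follows from~(\ref{eq:J2}) applied to $F^+$.
\end{proof}

\subsection{Exact rate of convergence}

\begin{theorem}\label{thm:exact}
Suppose that Assumptions~\ref{as:chaos}, \ref{as:exp} and~\ref{as:slack} and condition~(\ref{eq:w}) hold. Then for every polynomial $f$,
\[
\lim_{k\to\infty}\sqrt{\log k}\;e_k(f)=c(\kappa)\,\sigma(f)\sqrt\chi .
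\]
If $\sigma(f)>0$, the smallest order with $e_k(f)\le\epsilon$ is $\exp\big((c(\kappa)^2\sigma^2(f)\chi+o(1))/\epsilon^2\big)$ as $\epsilon\to0$.
\end{theorem}
\begin{proof}
The second statement follows from the first. In view of~(\ref{eq:clt}) and Theorem~\ref{thm:lower}, only the upper bound remains to be proved. Assume that $\Eb f=0$, write $\sigma=\sigma(f)$, and let $\mu$ represent a maximizer $\yb\in Y_k$ as above.

The tame function $F=\sqrt m\sum_{j<m}(1-\frac{j+1}m)f\circ T^j$ satisfies $F\circ T-F=S_mf/\sqrt m-\sqrt m\,f$. By Lemma~\ref{lem:tame}, for every fixed $t\in\Rb$,
\begin{equation}\label{eq:Q}
\sqrt m\,e_k(f)\le t+\int Q\,d\mu+o(1),\qquad Q=\big(S_mf/\sqrt m-t\big)_+ .
\end{equation}
By~(\ref{eq:clt}), $Q$ is bounded in every $L^s$, $s<\infty$, and $\Eb Q\to\Eb(\sigma\xi-t)_+$. For fixed $j$ we also have $\sup|Q\circ T^j-Q|\to0$. It follows that
\begin{equation}\label{eq:eagleson}
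\Eb[Qg]\to\Eb(\sigma\xi-t)_+\,\Eb g\qquad\forall\,g\in L^p .
\end{equation}
Indeed, as in~\cite{eagleson}, invariance of $\ms$ gives $\Eb[Qg]=\Eb[Q\cdot S_lg/l]+o(1)$ for every fixed $l$, and $S_lg/l\to\Eb g$ in $L^p$ as $l\to\infty$.

Applying Lemma~\ref{lem:tame} directly to $Q$ would give the factor $\gamma\Eb w$ instead of $\kappa$. We therefore first move the mass to where the constraint is tightest. Given $\epsilon>0$, choose a Lipschitz function $a\ge0$ with $\Eb a=1$ and $\gamma\Eb[aw]\le\kappa+\epsilon$. To obtain one, approximate the normalized indicator of $\{\gamma w<\kappa+\epsilon/2\}$ in $L^1(\ms+\nu)$. For fixed $l$ let $A=S_la/l$, and write
\[
\int Q\,d\mu\le\int QA\,d\mu+\int Q|1-A|\,d\mu .
\]
For each $j<l$, Lemma~\ref{lem:tame} and~(\ref{eq:eagleson}) give
\begin{align*}
\int Q\cdot a\circ T^j\,d\mu&=\int(Qa)\circ T^j\,d\mu+o(1)=\int Qa\,d\mu+o(1)\\
&\le\gamma\Eb[Qaw]+o(1)\le(\kappa+\epsilon)\,\Eb(\sigma\xi-t)_++o(1).
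\end{align*}
Averaging over $j$ gives the same bound for $\int QA\,d\mu$. With $2/s+1/p=1$, Lemma~\ref{lem:tame} and H\"older's inequality give
\[
\int Q|1-A|\,d\mu\le\gamma\|w\|_p\|Q\|_s\|1-A\|_s+o(1).
\]
By the mean ergodic theorem, $\|1-A\|_s\to0$ as $l\to\infty$. Letting $k\to\infty$, then $l\to\infty$ and then $\epsilon\to0$ in~(\ref{eq:Q}), we obtain
\[
\limsup_{k\to\infty}\sqrt m\,e_k(f)\le t+\kappa\,\Eb(\sigma\xi-t)_+ .
\]
By~(\ref{eq:N}), the minimum of the right-hand side over $t$ is $c(\kappa)\sigma$. Since $\log k\sim\lambda m$ and $\lambda>\chi$ is arbitrary, the proof is complete.
\end{proof}

\begin{remark}[The constant is generically positive]
Under Assumptions~\ref{as:chaos} and~\ref{as:exp}, the polynomials with $\sigma(f)=0$ form a proper subspace of $\Rb[x]_d$ for all large $d$. Since $\sigma$ is a seminorm that is continuous in the $C^1$ norm, it suffices to find one $C^1$ function with $\sigma>0$. Take a nonnegative bump $\varphi$ of height $1$ and width $\epsilon$ at an interior Lebesgue point of $\rho$ where $\rho>0$. Its variance is at least $\epsilon/C$. The covariance of $\varphi$ and $\varphi\circ T^n$ is at least $-(\Eb\varphi)^2\ge-C\epsilon^2$, and also at least $-C\theta^n/\epsilon$. Hence $\sigma^2(\varphi)\ge\epsilon/C-C\epsilon^2\log(1/\epsilon)>0$ for small $\epsilon$.
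\end{remark}

\section{Applications -- other objectives and constraints}\label{sec:appl}

\subsection{Shape of the feasible set}
Fix $d$, and let $\Sigma$ be the matrix of the quadratic form $\sigma^2$ in the basis $x,\dots,x^d$.

\begin{corollary}\label{cor:shape}
Under the hypotheses of Theorem~\ref{thm:exact}, the sets
\[
\Big\{\sqrt{\log k}\,\big(\yb_j-\Eb x^j\big)_{j=1}^d:\ \yb\in Y_k\Big\}
\]
converge in the Hausdorff metric to the ellipsoid $\{c(\kappa)\sqrt\chi\,\Sigma^{1/2}v:\ v\in\Rb^d,\ |v|\le1\}$.
\end{corollary}
\begin{proof}
The sets are convex and compact. By Theorem~\ref{thm:exact}, their support functions converge pointwise to that of the ellipsoid.
\end{proof}

\subsection{Moments supplied as data}
In \cite[Section~5.1]{KHM}, the physical measure is targeted by a least-squares fit to a few known moments. Suppose that the averages of polynomials $g_1,\dots,g_J$ are known exactly, and let the objective be $\sum_i(\ell_{\yb}(g_i)-\Eb g_i)^2$. Denote by $\tilde e_k(f)$ the largest value of $\ell_{\yb}(f)-\Eb f$ among its minimizers in $Y_k$. The data change the constant, but they leave the rate unchanged unless that constant becomes zero.

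\begin{corollary}\label{cor:data}
Suppose that the hypotheses of Theorem~\ref{thm:exact} hold and that $\sigma(\sum_ia_ig_i)>0$ for all $a\ne0$. Then
\[
\lim_{k\to\infty}\sqrt{\log k}\;\tilde e_k(f)=c(\kappa)\sqrt\chi\ \min_{a\in\Rb^J}\sigma\Big(f+\sum_ia_ig_i\Big).
\]
\end{corollary}
\begin{proof}
The minimizers are the points of $Y_k$ with $\ell_{\yb}(g_i)=\Eb g_i$ for all $i$. By the minimax theorem, $\tilde e_k(f)=\inf_ae_k(f+\sum_ia_ig_i)$. After multiplication by $\sqrt{\log k}$, these finite convex functions of $a$ converge pointwise, and hence locally uniformly, to a coercive convex function. Their infima therefore converge to its minimum.
\end{proof}

\subsection{Other bounds on the density}
For the Lebesgue measure, the constraint $\mu\le\gamma\nu$ excludes $\ms$ as soon as $\rho$ is unbounded, as it is for the logistic map. One may then try a weaker norm. The lower bound survives this change.

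\begin{corollary}\label{cor:other}
Let $T$, $\ms$ and $f$ be as in Theorem~\ref{thm:lower} and let $\delta\in(0,1]$. There are probability measures $\mu_k$ that satisfy the invariance equations of order $k$, with $(1-\delta)\ms\le\mu_k\le(1+\delta)\ms$ and
\[
\liminf_{k\to\infty}\sqrt{\log k}\,\Big(\int f\,d\mu_k-\Eb f\Big)\ge\delta\sigma\sqrt{2\chi/\pi}.
\]
\end{corollary}
\begin{proof}
Take the measures of Theorem~\ref{thm:lower} for $\kappa=2$, multiply them by $\delta$ and add $(1-\delta)\ms$.
\end{proof}

For example, suppose that $\|\rho\|_{L^p(dx)}<\gamma$. For small $\delta$ these measures satisfy $\|d\mu_k/dx\|_{L^p(dx)}\le\gamma$. If $\sigma>0$, every outer relaxation of this constraint, combined with~(\ref{eq:inv}), thus has error at least a constant times $1/\sqrt{\log k}$.

\section{Example -- the logistic map}\label{sec:ex}
Let $T(x)=2x^2-1$, the first example of~\cite{KHM}. Here $\rho=1/(\pi\sqrt{1-x^2})$, $\chi=\log2$, and Assumptions~\ref{as:chaos} and~\ref{as:exp} hold. Theorem~\ref{thm:exact} applies to $\nu=(1-x^2)^{-\beta}dx$ for any $\beta\in[1/2,1)$, with $\kappa=\pi\gamma>1$. In the rest of this section we take $\nu=\ms$, so that $\kappa=\gamma$.

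The Chebyshev polynomials $C_j$ are orthogonal for $\ms$ and satisfy $C_j\circ T=C_{2j}$. Therefore
\[
\sigma^2\Big(\sum_ja_jC_j\Big)=\frac12\sum_{i\text{ odd}}\Big(\sum_{l\ge0}a_{2^li}\Big)^2 .
\]
For $\gamma=2$, Theorem~\ref{thm:exact} and Corollary~\ref{cor:data} with $g_1=x$ give
\[
e_k(x)\sim\frac1{\sqrt{\pi\log_2k}},\qquad\tilde e_k(x^3)\sim\frac1{4\sqrt{\pi\log_2k}} .
\]
The second formula concerns the worst minimizer. It does not conflict with the accurate moments reported in~\cite{KHM}, which belong to one particular minimizer returned by the solver.

The measures of Theorem~\ref{thm:lower} are exactly dominated and approximately invariant. In this example the two roles can be exchanged, so imposing exact invariance does not help either.

\begin{proposition}\label{prop:per}
Let $T(x)=2x^2-1$, $\nu=\ms$ and $\gamma>1$, and let $f$ be a polynomial. There are invariant probability measures $\mu_k$, each carried by finitely many periodic orbits, whose moments belong to $Y_k$ and which satisfy
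\[
\lim_{k\to\infty}\sqrt{\log k}\,\Big(\int f\,d\mu_k-\Eb f\Big)=c(\gamma)\,\sigma(f)\sqrt{\log2}.
\]
\end{proposition}
\begin{proof}
Assume that $\Eb f=0$. Let $m$ be the least integer with $K:=2^m-1>2k$. Let $\omega$ be the law of $\cos(2\pi j/K)$ for $j$ uniform modulo $K$. This measure is invariant, $T^m$ is the identity on its support, and it agrees with $\ms$ on polynomials of degree less than $K$.

Let $H$ be a function of $S_mf$ that attains the maximum in~(\ref{eq:N}) for $r=S_mf$ under $\omega$. Since $S_mf$ is constant along the orbits in the support, $\mu_k=H\omega$ is invariant. Since $\mu_k\le\gamma\omega$ and $d_k=2k<K$, its moments belong to $Y_k$. Moreover $\sqrt m\int f\,d\mu_k=N(S_mf/\sqrt m)$, where $N$ is computed under $\omega$.

Put $m'=m-\lfloor\log m\rfloor$. For fixed $s$ and large $m$, the polynomial $(S_{m'}f)^s$ has degree less than $K$. So each moment of $S_{m'}f/\sqrt m$ under $\omega$ eventually equals the one under $\ms$, and tends to the Gaussian moment by~(\ref{eq:clt}). Also $|S_mf-S_{m'}f|\le C\log m$. Hence $S_mf/\sqrt m$ under $\omega$ is uniformly integrable and converges in law to $\sigma(f)\xi$. Thus $N(S_mf/\sqrt m)\to c(\gamma)\sigma(f)$, and $m\sim\log_2k$.
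\end{proof}

\begin{remark}[Smoothness helps]
Corollary~\ref{cor:other} does not cover bounds on derivatives of the density, and these can change the rate. In the present example, add the convex constraint $\sum_{j\le2k}j^2\ell_{\yb}(C_j)^2\le\Gamma$, which $\ms$ satisfies. For $1\le j\le k$, equation~(\ref{eq:inv}) gives $\ell_{\yb}(C_j)=\ell_{\yb}(C_{2^lj})$ with $k<2^lj\le2k$. So $|\ell_{\yb}(C_j)|\le\sqrt\Gamma/k$, and the error is $O(1/k)$.
\end{remark}

\section{Conclusion}
For exponentially mixing polynomial interval maps with positive Lyapunov exponent, and under the slack and integrability conditions of Theorem~\ref{thm:exact}, the error of the bounded-density hierarchy is $(c(\kappa)\sigma(f)\sqrt\chi+o(1))/\sqrt{\log k}$. The obstruction lies in the information carried by invariance equations of degree $k$, so better positivity certificates cannot remove it.

Two cases remain open. Without slack, that is for $\kappa=1$, monotonicity in $\gamma$ and Theorem~\ref{thm:exact} give an error $o(1/\sqrt{\log k})$, but we have not determined its order. Our proofs are also confined to one dimension, and it would be interesting to know which combination of Lyapunov exponents replaces $\chi$ in higher dimensions.

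\end{document}
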